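# An Exact Criterion for Multicast Topology Inference from Independent Commuting Marks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the logical topology of a multicast tree can be inferred from end-to-end measurements. Marks are independent across links and probes and compose in a standard Borel monoid. Their distributions lie in a family that is closed under convolution and whose members commute. We show that all trees are identifiable over such a family if and only if no member is *absorbed* by members of the family. For commutative marks, this says that no link mark is independent of its composition with a further independent mark. One polynomial-time classifier is consistent whenever the condition holds. It needs no estimable characteristic, no moment or rank assumption, and no bound on node degrees. We give several instances and bound the number of probes required.

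## 1 Introduction and Motivation

The receivers of a multicast probe share whatever happened to it before their paths diverged. The resulting dependence among their measurements offers a way to map the tree without help from routers. Duffield, Horowitz, Lo Presti and Towsley [8] gave this idea a general form. Each link contributes an independent random mark, such as a loss indicator or a delay. Marks compose along paths by a commutative operation, and link distributions lie in a convolution-closed family $\Omega$.

Their main theorem ([8], Theorems 1 and 2) assumes a weakly continuous characteristic $\phi$ of path distributions with two properties. It must be *estimable*, meaning that its value on a shared path can be computed from measurements below that path. It must also be strictly *increasing* along paths. The conclusion is that a grouping algorithm recovers every binary tree consistently. The characteristic has to be found anew for each kind of mark, and the theorem is silent when there is none.

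In this paper we replace these hypotheses by a necessary and sufficient condition. For commutative marks in a standard Borel space, with composition $\otimes$, the result is as follows.

> All trees with link distributions in $\Omega$ are identifiable if and only if there are no $W,M\in\Omega$ such that, for independent $w\sim W$ and $m\sim M$, the mark $w$ is independent of $w\otimes m$.

When the condition holds, a single classifier is strongly consistent on all trees, binary or not, and uses only the distributions at pairs of receivers. When it fails, two different binary trees with three receivers give identically distributed measurements. A conditional form of the criterion holds for noncommutative marks, provided their distributions commute. We show that this proviso cannot be dropped. We also show that the gain over [8] is strict: for real marks with arbitrary nonconstant distributions, our condition holds, but no characteristic of the required kind exists with values in a Hausdorff space.

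The criterion concerns families of distributions. An individual model from an absorbing family may still be recoverable, and for such models we give a sufficient condition link by link.

Later work has supplied sufficient conditions in particular settings. Loss is analyzed in detail in [9], and certain dependent losses in [3]. Ni and Tatikonda [14] use additive metrics, which for general finite-state marks come from invertible transition matrices; Chang [5] works under a similar invertibility assumption. Allman and Rhodes [1] treat finite-state models with generic parameters. Bhamidi, Rajagopal and Roch [2] recover trees with $N$ receivers from $O(\log^5N)$ probes when delays are bounded and their variances are bounded below. Song et al. [17] allow continuous observations, but their hidden variables take finitely many values. On a known tree, Chen, Cao and Bu [6] identify real link distributions up to shifts, under moment and Fourier conditions, in the manner of Kotlarski [13]. We know of no earlier exact criterion in the generality of [8]. For loss and bounded delay we do not claim to use fewer probes than the specialized methods.

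Our new device is to *pad* a measurement by composing it with measurements of other probes. This makes two receivers conditionally independent copies of each other, even when marks cannot be subtracted or transformed. The other ingredients are known. We embed distributions in a Hilbert space [15], measure a conditional mean through the inner product of two conditionally independent copies [7, 16], and assemble a tree from triples by the strong cluster rule [4].

Section 2 sets up the framework and proves the criterion, and Section 3 works out instances. Section 4 bounds the number of probes. Section 5 compares the hypotheses with those of [8], and Section 6 concludes.

## 2 Framework for Topology Inference

We attach a score to each pair within a triple of receivers. After padding, this score is a function of the node at which the paths of the pair separate. The function never decreases down the tree, and it increases across a link exactly when the rest of the padded measurement fails to absorb that link's mark. Comparing scores therefore reveals the branching order.

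**Tree Model.** The tree $\mathcal T=(V,L)$ has root $0$, the source, and a set $R$ of $N\ge2$ leaves, the receivers. The other nodes are *interior*, and each has at least two children. The root has one or more children. We write $f(v)$ for the parent of $v$, and call $(f(v),v)$ link $v$. The path from $0$ to $v$ is $p(v)$. We write $j\prec v$ if $j$ is a proper descendant of $v$, and $a(i,j)$ for the nearest common ancestor of $i$ and $j$.

For interior $v$, the set $R(v)$ of receivers below $v$ is a *cluster*. The clusters determine $\mathcal T$. We count the source as an extra observer, putting $R^*=R\cup\{0\}$ and $a(i,0)=0$. For distinct $i,j,k\in R^*$, we say that $ij|k$ *holds* if $a(i,j)\prec a(i,k)$. In that case $a(i,k)=a(j,k)$.

**Marks and Their Distributions.** Marks lie in a standard Borel space $\mathcal X$ with an associative Borel operation $\otimes$ and an identity $z$. The convolution $\mu*\nu$ is the distribution of $x\otimes x'$ for independent $x\sim\mu$ and $x'\sim\nu$. The unit mass at $x$ is $\delta_x$.

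Throughout, except in Section 5.2, $\Omega$ is a nonempty family of distributions that is closed under convolution and satisfies
$$\mu*\nu=\nu*\mu\qquad(\mu,\nu\in\Omega).$$
The last requirement is automatic when $\otimes$ is commutative. It also holds for conjugation-invariant distributions on a group.

A *model over $\Omega$* is a tree together with a distribution $\omega_v\in\Omega$ for each link. A probe draws independent marks $x_v\sim\omega_v$. Its path marks are $s_0=z$ and $s_v=s_{f(v)}\otimes x_v$. We observe $y_i=s_i$ for $i\in R^*$. Different probes are independent and identically distributed.

**Absorption.** Consider a link with distribution $W$, preceded by a mark with distribution $U$ and followed by one with distribution $M$. Put
$$Q_{u,w}=\delta_u*\delta_w*M,\qquad Q_u=\delta_u*W*M=\int Q_{u,w}\,W(dw).$$

**Definition 1** *(i) The pair $(U,M)$ **absorbs** $W$ if $Q_{u,w}=Q_u$ for $U\times W$-almost every $(u,w)$.*

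*(ii) $\Omega$ is **non-absorbing** if this happens for no $U,W,M\in\Omega$.*

If $(\delta_z,M)$ absorbs $W$, then so does $(U,M)$ for every $U$. Hence allowing $U=\delta_z$ in (ii) changes nothing.

Suppose $\otimes$ is commutative and $(U,M)$ absorbs $W$. Integrating over $u$ shows that $(\delta_z,U*M)$ absorbs $W$. So for commutative marks, $\Omega$ is non-absorbing if and only if
$$\text{for all }W,M\in\Omega,\text{ the map }w\mapsto\delta_w*M\text{ is not }W\text{-almost surely constant.}\tag{1}$$
This is the condition stated in the introduction.

**Comparing Distributions.** Fix a Borel map $F$ from $\mathcal X$ to a separable Hilbert space, with two properties. The kernel $K(x,x')=\langle F(x),F(x')\rangle$ takes values in $[0,1]$, and $F(\mu):=\int F\,d\mu$ determines the distribution $\mu$.

Such a map always exists. A standard Borel space can be identified with a Borel subset of $[0,1]$ (see [12]). Take $F(x)=\mathbf 1_{[0,x)}\in L^2[0,1]$. Then $K(x,x')=\min(x,x')$, and $F(\mu)$ is the tail function of $\mu$. For countable $\mathcal X$ we may instead use the *equality kernel* $K(x,x')=\mathbf 1\{x=x'\}$, for which $F(\mu)$ is the mass function.

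Define
$$\kappa(W\mid U,M)=\iint\|F(Q_{u,w})-F(Q_u)\|^2\,U(du)\,W(dw).\tag{2}$$
This quantity vanishes if and only if $(U,M)$ absorbs $W$.

**Padded Scores.** Let $y^{(1)},\dots,y^{(5)}$ be the measurements from five probes. For distinct $i,j,k\in R^*$, put
$$h_{ij|k}=K\Big(y_i^{(1)}\otimes y_j^{(2)}\otimes y_k^{(3)},\ \ y_j^{(1)}\otimes y_i^{(4)}\otimes y_k^{(5)}\Big),\qquad S_{ij|k}=\mathsf E\,h_{ij|k}.\tag{3}$$
Only the first probe is read at two places. Thus the *score* $S_{ij|k}$ is determined by the joint distribution of $(y_i,y_j)$ and the distribution of $y_k$. It is symmetric in $i$ and $j$.

Fix the triple $\{i,j,k\}$, and list the links of $p(i)$, $p(j)$ and $p(k)$ with multiplicity. For a node $v$ on any of these paths, delete one copy of each link of $p(v)$ from the list. Let $M_v$ be the convolution of the distributions of the remaining links. Their order is immaterial because they commute. For $v\ne0$, let $U_v$ be the distribution of $s_{f(v)}$. Finally, set
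$$\psi(v)=\mathsf E\,\|F(\delta_{s_v}*M_v)\|^2 .$$
The function $\psi$ depends on the triple, but not on its ordering.

**Lemma 1** *For each ordering of the triple, $S_{ij|k}=\psi(a(i,j))$. For each $v\ne0$ on the three paths,*
$$\psi(v)-\psi(f(v))=\kappa(\omega_v\mid U_v,M_v).\tag{4}$$

**Proof of Lemma 1:** Let $v=a(i,j)$, and condition on $s_v^{(1)}=s$. The two arguments of $K$ in (3) are then functions of disjoint collections of independent marks, so they are independent.

The first argument is $s$ composed with the marks from $v$ to $i$, then with independent marks along $p(j)$ and $p(k)$. Its distribution is $\delta_s*M_v$. The second is $s$ composed with the marks from $v$ to $j$, then with independent marks along $p(i)$ and $p(k)$. The same links occur with the same multiplicities, so its distribution is also $\delta_s*M_v$. The conditional mean of $h_{ij|k}$ is therefore $\|F(\delta_s*M_v)\|^2$. This proves the first claim.

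Now let $v\neq0$ be any node on the three paths. We have $M_{f(v)}=\omega_v*M_v$ and $s_v=s_{f(v)}\otimes x_v$. Hence
$$\mathsf E\big[F(\delta_{s_v}*M_v)\,\big|\,s_{f(v)}\big]=F(\delta_{s_{f(v)}}*M_{f(v)}).$$
By orthogonality of conditional expectation,
$$\psi(v)-\psi(f(v))=\mathsf E\,\big\|F(\delta_{s_{f(v)}}*\delta_{x_v}*M_v)-F(\delta_{s_{f(v)}}*\omega_v*M_v)\big\|^2 .$$
Since $s_{f(v)}$ and $x_v$ are independent, this is (4). ∎

Define the *gap* $D_{ij|k}=S_{ij|k}-\max\{S_{ik|j},S_{jk|i}\}$. If $ij|k$ does not hold, then $a(i,k)\preceq a(i,j)$, and Lemma 1 gives $D_{ij|k}\le0$. If it holds, then
$$D_{ij|k}=\sum_{a(i,j)\preceq v\prec a(i,k)}\kappa(\omega_v\mid U_v,M_v).\tag{5}$$

The *margin* of an interior node $v$, or of link $v$, is
$$\gamma_v=\min\{D_{ij|k}:\ i,j\in R(v),\ i\ne j,\ k\in R^*\setminus R(v)\}.$$
For each triple in this minimum, the sum (5) contains the term for $v$. In that term $U_v\in\Omega\cup\{\delta_z\}$ and $M_v\in\Omega$. Consequently $\gamma_v\ge0$, and
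$$\gamma_v>0\quad\text{whenever no pair from }\Omega\text{ absorbs }\omega_v.\tag{6}$$

**Deterministic Reconstruction.** The Padded Triple Classification Algorithm (PT) is shown in Figure 1. Its input is a set of exact or estimated scores $S'$.

```
1. Input: receivers R, scores S'(ij|k), threshold t ≥ 0.
2. foreach pair {i,j} in R* and k in R* \ {i,j} do
3.     accept ij|k if S'(ij|k) − max{S'(ik|j), S'(jk|i)} > t;
4. enddo
5. foreach pair {i,j} in R do
6.     C := R* \ {k : ij|k is accepted};
7.     keep C if 0 ∉ C and i'j'|k is accepted for all
           distinct i', j' in C and all k in R* \ C;
8. enddo
9. Output: the tree whose clusters are the kept sets.
```
Figure 1: Padded Triple Classification Algorithm (PT).

Line 9 is always meaningful. If two kept sets overlapped without being nested, then both $ij|k$ and $ik|j$ would be accepted for some triple, which line 3 forbids. The algorithm takes $O(N^5)$ operations.

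**Lemma 2** *Suppose every input score is within $t/2$ of the true score. Then every kept set is a cluster $R(v)$ with $\gamma_v>0$, and every cluster $R(v)$ with $\gamma_v>2t$ is kept.*

**Proof of Lemma 2:** The quantity tested in line 3 is within $t$ of $D_{ij|k}$. So an accepted triple has positive gap, and therefore holds. Also, every triple with gap greater than $2t$ is accepted.

Let $C$ be kept, and let $v$ be the nearest common ancestor of its members. Choose $i,j\in C$ with $a(i,j)=v$. Since $ij|0$ holds, $v$ is interior. For $k\in R(v)\setminus\{i,j\}$, the triple $ij|k$ does not hold, so $k\in C$. Thus $C=R(v)$, and line 7 gives $\gamma_v>0$.

Conversely, let $\gamma_v>2t$, and choose $i,j\in R(v)$ with $a(i,j)=v$. Then $ij|k$ is accepted exactly when $k\notin R(v)$. Line 6 therefore produces $R(v)$, and this set passes the test in line 7. ∎

**Theorem 1** *Let $\mathcal X$ be a standard Borel monoid, and let $\Omega$ be a convolution-closed family of commuting distributions. The following are equivalent.*

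*(i) $\Omega$ is non-absorbing.*

*(ii) With exact scores and $t=0$, PT reconstructs the tree of every model over $\Omega$.*

*(iii) Among models over $\Omega$, the distributions of the pairs $(y_i,y_j)$, $i,j\in R$, determine the tree.*

*(iv) Among models over $\Omega$ on binary trees with three receivers, the distribution of $(y_1,y_2,y_3)$ determines the tree.*

**Proof of Theorem 1:** By (6) and Lemma 2, (i) implies (ii). The scores depend only on pair distributions, so (ii) implies (iii). Clearly (iii) implies (iv).

Suppose (i) fails, so that $(U,M)$ absorbs $W$ for some $U,W,M\in\Omega$. Build a model as follows. The root has one child, joined to it by a link with distribution $U$. That child is joined to receiver 3 by a link with distribution $W*M$, and to an interior node by a link with distribution $W$. The latter node is joined to receivers 1 and 2 by links with distribution $M$.

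Given the mark $u$ on the top link, $(y_1,y_2,y_3)$ has distribution
$$\Big(\int Q_{u,w}\times Q_{u,w}\,W(dw)\Big)\times Q_u.\tag{7}$$
For $U$-almost every $u$, this equals $Q_u\times Q_u\times Q_u$. Exchanging the labels of receivers 2 and 3 therefore changes the tree but not the distribution of the measurements. So (iv) fails. ∎

**Reconstruction from Measurements.** Given $n\ge5$ probes, form $B=\lfloor n/5\rfloor$ disjoint blocks of five. Estimate $S_{ij|k}$ by averaging $h_{ij|k}$ over the blocks, using one fixed order for each pair $\{i,j\}$. This takes $O(N^3n)$ compositions and kernel evaluations. Let $\mathcal T^{(n)}$ be the output of PT on these estimates. The classifier uses $\otimes$ and $K$, but needs no knowledge of $\Omega$.

**Theorem 2** *Let $\mathcal X$ and $\Omega$ be as in Theorem 1, and consider any model over $\Omega$.*

*(i) With probability at least $1-N^3e^{-Bt^2/2}$, every cluster of $\mathcal T^{(n)}$ is a cluster of $\mathcal T$, and every $R(v)$ with $\gamma_v>2t$ is a cluster of $\mathcal T^{(n)}$.*

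*(ii) Take $t=n^{-1/3}$. Almost surely, for all large $n$, the tree $\mathcal T^{(n)}$ is $\mathcal T$ with its links of margin zero contracted. In particular, it contains $R(v)$ for every interior $v$ such that no pair from $\Omega$ absorbs $\omega_v$.*

*(iii) If $\Omega$ is non-absorbing, the classifier in (ii) is strongly consistent on every model over $\Omega$. Otherwise there are two models over $\Omega$ on which the error probabilities of any classifier sum to at least $1$, for every $n$.*

**Proof of Theorem 2:** There are $3\binom{N+1}{3}\le N^3/2$ scores. Each estimate is an average of $B$ independent variables in $[0,1]$ with the correct mean. By Hoeffding's inequality [11], its error exceeds $t/2$ with probability at most $2e^{-Bt^2/2}$. A union bound and Lemma 2 give (i).

For $t=n^{-1/3}$, these failure probabilities are summable in $n$. Also, $2t$ eventually falls below every positive margin. The Borel–Cantelli lemma, Lemma 2 and (6) give (ii).

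The first half of (iii) follows from (ii). For the second half, use the two models in the proof of Theorem 1. ∎

## 3 Instances of Topology Inference

All the marks in this section are commutative, so we only have to check (1).

### 3.1 Loss, Marking and Utilization-Based Inference

**Proposition 1** *Suppose $\otimes$ is commutative and no $x\ne z$ has a positive power equal to $z$. If every member of $\Omega$ has an atom at $z$ and differs from $\delta_z$, then $\Omega$ is non-absorbing.*

**Proof of Proposition 1:** Suppose $w\mapsto\delta_w*M$ is $W$-almost surely constant. Since $W$ has an atom at $z$, the constant is $M$. Since $W\neq\delta_z$, some $w\ne z$ satisfies $\delta_w*M=M$.

Then $\delta_w*M$ has an atom at $z$, so $w$ is invertible. It follows that $M(\{w^{r}\})=M(\{z\})>0$ for every $r\ge0$. The powers of $w$ are distinct, so $M$ has infinite mass, a contradiction. ∎

This covers loss, utilization, any number of congestion bits, and discretized delay with an overflow state.

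For loss, let $A_v$ be the probability that a probe reaches $v$, and put $\theta=A_iA_jA_k$. With the equality kernel,
$$S_{ij|k}=1-2\theta+2\theta^2/A_{a(i,j)}.$$
In this case padding amounts to clearing the denominators in the ratio estimator of [8, 9].

### 3.2 Inference from Additive Marks

**Proposition 2** *Let $\mathcal X$ be a Borel submonoid of a Polish abelian group $\Gamma$. For a distribution $M$, the set $H_M=\{g\in\Gamma:\delta_g*M=M\}$ is a compact subgroup. The family $\Omega$ is non-absorbing if and only if no $W\in\Omega$ is concentrated on a coset of $H_M$ for some $M\in\Omega$.*

*In particular, when $\mathcal X=\Gamma$, the family of all nonconstant distributions is non-absorbing if and only if $\Gamma$ has no nontrivial compact subgroup.*

**Proof of Proposition 2:** The subgroup $H_M$ is closed because $g\mapsto\delta_g*M$ is weakly continuous. Choose a compact set $C$ with $M(C)>1/2$. For $g\in H_M$, the sets $C$ and $C+g$ must intersect. So $H_M\subseteq C-C$, and $H_M$ is compact.

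We have $\delta_w*M=\delta_{w'}*M$ exactly when $w-w'\in H_M$. With (1), this proves the criterion. If $\Gamma$ has no nontrivial compact subgroup, every $H_M$ is trivial. If it has one, take both $W$ and $M$ to be Haar measure on that subgroup. ∎

Thus nonconstant marks in $\mathbb R^d$, or in any separable Banach space, always identify the tree. They may have arbitrarily heavy tails, and their characteristic functions may vanish on intervals.

For a finite example, let $\Omega$ consist of the convolution powers of the uniform distribution on $\{0,1\}\subset\mathbb Z_4$. Their Fourier coefficients at the character $x\mapsto(-1)^x$ vanish, so every transition matrix is singular. Their coefficients at a character of order four do not vanish, so every $H_M$ is trivial. Hence $\Omega$ is non-absorbing.

### 3.3 Censored Delay-Based Inference

Suppose a probe is discarded once its delay exceeds $\tau>0$. Take $\mathcal X=[0,\tau]\cup\{\infty\}$, with $x\otimes x'=x+x'$ if this sum is at most $\tau$, and $x\otimes x'=\infty$ otherwise.

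**Proposition 3** *The family of nonconstant distributions on $\mathcal X$ whose support contains $0$ is non-absorbing.*

**Proof of Proposition 3:** The family is closed under convolution, since a convolution of two members has $0$ in its support and is not $\delta_0$.

For $w<\tau$, the least point of the support of $\delta_w*M$ is $w$. For $w\in\{\tau,\infty\}$, that distribution is concentrated on $\{\tau,\infty\}$. So $w\mapsto\delta_w*M$ separates each $w<\tau$ from every other mark. Since $W$ is nonconstant and gives positive mass to $[0,\tau)$, condition (1) holds. ∎

The delay distribution method of [8] discretizes delay and divides by the probability of zero delay. Here neither discretization nor an atom at zero is needed.

### 3.4 Bottleneck-Based Inference

Let $\mathcal X=[0,\infty]$ with $\otimes=\min$, so that a receiver observes the least available bandwidth on its path.

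**Proposition 4** *$\Omega$ is non-absorbing if and only if $\min\operatorname{supp}W<\max\operatorname{supp}M$ for all $W,M\in\Omega$.*

**Proof of Proposition 4:** Put $b=\max\operatorname{supp}M$. For $w<w'$ we have $\min(w,m)\le\min(w',m)$. These two variables have the same distribution exactly when they agree almost surely, that is, when $w\ge b$.

Hence $\delta_w*M$ is $W$-almost surely constant exactly when $W$ is constant or $\min\operatorname{supp}W\ge b$. A constant $W$ already violates the stated inequality with $M=W$. ∎

In words, the ranges of any two link distributions must overlap in an interval of positive length.

## 4 Misclassification Analysis

Put $\gamma=\min_v\gamma_v$, and suppose $\gamma>0$. For $0<\eta<1$, take
$$t=\sqrt{2B^{-1}\log(N^3/\eta)}.$$
By Theorem 2(i), PT then errs with probability at most $\eta$ as soon as
$$B>8\gamma^{-2}\log(N^3/\eta).\tag{8}$$
The threshold does not depend on $\gamma$. We now show that, for finite mark sets, the quantity $\kappa$ also gives a lower bound on the number of probes.

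Let $G$ be a set of commuting distributions, representing physical links, and let $\Omega$ be the family they generate under convolution. Let $G_d$ consist of the convolutions of between $1$ and $d$ members of $G$, with repetition allowed. A model has *depth at most $d$* if its link distributions factor into members of $G$, with at most $d$ factors on each path from the source to a receiver. Put
$$\kappa_d=\inf\{\kappa(W\mid U,M):\ W\in G,\ U\in G_d\cup\{\delta_z\},\ M\in G_d\}.$$
Let $n^*(N,d)$ be the least number of probes with which some classifier errs with probability at most $1/4$ on every model with $N$ receivers and depth at most $d$. We use the convention $1/0=\infty$.

**Theorem 3** *Let $N\ge3$ and $d\ge1$.*

*(i) $n^*(N,d)\le5+40\,\kappa_{3d}^{-2}\log(4N^3)$, and PT achieves this bound.*

*(ii) If $\mathcal X$ has $q<\infty$ elements and $K$ is the equality kernel, then $n^*(N,2d+1)\ge1/(2q\kappa_d)$.*

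*(iii) If, in addition to the assumptions of (ii), $G$ is finite and $\Omega$ is non-absorbing, then $\kappa_d\ge c^{d+1}$ for a constant $c>0$ depending only on $\mathcal X$ and $G$. Hence polynomially many probes in $N$ suffice at depth $O(\log N)$.*

**Proof of Theorem 3:** (i) Subdivide each link into its factors. This leaves the distribution of the measurements unchanged. Lemma 1 still applies, because its proof does not require nodes to branch. Each term of (5) is now at least $\kappa_{3d}$, since three paths contain at most $3d$ factors. So every margin of the original tree is at least $\kappa_{3d}$. Apply (8) with $\eta=1/4$.

(ii) Fix $W,U,M$ as in the definition of $\kappa_d$, and write $\kappa=\kappa(W\mid U,M)$. Use the two models from the proof of Theorem 1, omitting the top link if $U=\delta_z$. Attach any further receivers directly to the root, in the same way in both models. The depth is at most $2d+1$.

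The difference between (7) and $Q_u\times Q_u\times Q_u$ is
$$\Big(\int(Q_{u,w}-Q_u)\times(Q_{u,w}-Q_u)\,W(dw)\Big)\times Q_u .$$
Its $\ell^1$ norm is at most
$$\int\|Q_{u,w}-Q_u\|_1^2\,W(dw)\le q\int\|Q_{u,w}-Q_u\|_2^2\,W(dw).$$
Averaging over $u$, both models are within $\ell^1$ distance $q\kappa$ of the same symmetric distribution. Their total variation distance is thus at most $q\kappa$ for one probe, and at most $nq\kappa$ for $n$ probes. Error at most $1/4$ under both models requires $nq\kappa\ge1/2$. Now take the infimum over $W,U,M$.

(iii) On $\mathbb R^{\mathcal X}$, the operators $T_g\xi=\xi*g$, for $g\in G$, commute. Let $T$ be their product. It is right convolution by some $M_0\in\Omega$. Fitting's decomposition gives
$$\mathbb R^{\mathcal X}=\ker T^q\oplus\operatorname{im}T^q .$$
Every $T_g$ preserves both summands. It is invertible on the second summand, because $T$ is.

Let $\pi$ be the projection onto the second summand along the first. It commutes with each $T_g$. So there is $\rho\in(0,1]$ with
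$$\|\pi\|\,\|\xi*M\|_2\ge\|(\pi\xi)*M\|_2\ge\rho^d\|\pi\xi\|_2\qquad(M\in G_d).$$

Take $W\in G$ and $U\in G_d\cup\{\delta_z\}$. The pair $(U,M_0^{*q})$ does not absorb $W$. Hence there are atoms $u$ of $U$ and $w$ of $W$ such that $\xi=\delta_u*(\delta_w-W)$ satisfies $T^q\xi\ne0$, that is, $\pi\xi\neq0$. Only finitely many vectors $\xi$ of this form exist, so $\|\pi\xi\|_2\ge c_0$ for a constant $c_0>0$.

Let $\beta$ be the least positive mass that any member of $G$ gives to a point. Then $U(\{u\})W(\{w\})\ge\beta^{d+1}$. Keeping only this term of (2) gives
$$\kappa(W\mid U,M)\ge\beta^{d+1}\rho^{2d}c_0^2/\|\pi\|^2 .$$
This is the required bound. The last assertion follows from (i). ∎

## 5 Comparison of Hypotheses

### 5.1 Estimable Characteristics

Suppose $\Omega$ admits an estimable increasing characteristic in the sense of [8]. Theorem 1 of that paper states that every binary tree can then be reconstructed from the joint distribution at its leaves. This gives condition (iv) of our Theorem 1. So on standard Borel mark spaces, PT is consistent in every case covered by [8].

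The converse fails. We use only three requirements that [8] places on $\phi$:

- It is weakly continuous on distributions.
- In a two-receiver tree whose shared link has distribution $U$, the value $\phi(U)$ is determined by the distribution of $(y_1,y_2)$.
- It satisfies $\phi(U)<\phi(U*W)$ for $U,W\in\Omega$.

**Proposition 5** *Let $\mathcal X=(\mathbb R,+)$, and let $\Omega$ contain all nonconstant distributions and no others. Then $\Omega$ is non-absorbing, but no $\phi$ with values in a partially ordered Hausdorff space meets these three requirements.*

**Proof of Proposition 5:** The first claim is part of Proposition 2.

For the second, we use Pólya's criterion [10]: an even continuous function that equals $1$ at $0$, is convex on $[0,\infty)$ and tends to $0$ is a characteristic function. For $c,\varepsilon>0$, let $U_c$, $U_{c,\varepsilon}$ and $A_\varepsilon$ have the respective characteristic functions
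$$e^{-c|\theta|},\qquad\max\{e^{-c|\theta|},e^{-c\varepsilon}\},\qquad\max\{1-2|\theta|/\varepsilon,\,0\}.$$
The middle function is a mixture of the constant $1$ and a function satisfying Pólya's criterion. All three distributions belong to $\Omega$.

Give both receiver links the distribution $A_\varepsilon$. If the shared link has distribution $U$, then $(y_1,y_2)$ has characteristic function
$$\widehat U(\theta_1+\theta_2)\,\widehat A_\varepsilon(\theta_1)\,\widehat A_\varepsilon(\theta_2).$$
This depends on $\widehat U$ only through its values on $[-\varepsilon,\varepsilon]$. Hence $\phi(U_c)=\phi(U_{c,\varepsilon})$.

As $\varepsilon\to0$, the distribution $U_{c,\varepsilon}$ converges weakly to $\delta_0$. Therefore $\phi(U_c)=\phi(\delta_0)$ for every $c$. Since $U_2=U_1*U_1$, this contradicts the third requirement. ∎

### 5.2 Noncommuting Distributions

Definition 1 makes sense for any convolution-closed family. Without commutation, however, it no longer guarantees identifiability.

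**Proposition 6** *There is a non-absorbing convolution-closed family on a countable monoid for which condition (iv) of Theorem 1 fails.*

**Proof of Proposition 6:** Consider words in the letters $\mathtt a,\mathtt b,\mathtt c$ and $\mathtt e_r,\mathtt e'_r,\mathtt g_r,\mathtt g'_r$, where $r\in\{0,1\}$. For all $r,s\in\{0,1\}$, impose the relations
$$\mathtt e'_s\mathtt g'_r\mathtt a=\mathtt e_r\mathtt g_s\mathtt a,\qquad \mathtt e_r\mathtt g_s\mathtt b=\mathtt e'_s\mathtt b,\qquad \mathtt e'_s\mathtt g'_r\mathtt c=\mathtt e_r\mathtt c.\tag{9}$$
Let $\mathcal X$ be the direct product of the resulting monoid with $(\mathbb Z,+)$.

Let $r$ and $s$ be independent fair bits. We define two models in which the root has one child.

- In the first, the top link carries $\mathtt e_r$, and the link above the cluster $\{1,2\}$ carries $\mathtt g_s$.
- In the second, the top link carries $\mathtt e'_s$, and the link above the cluster $\{1,3\}$ carries $\mathtt g'_r$.

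In both models, the links to receivers $1,2,3$ carry $\mathtt a,\mathtt b,\mathtt c$. The integer coordinate is a fresh fair bit on the top link and on each receiver link, and is zero on the remaining link. By (9), the two models give the same distribution of measurements.

Let $\Omega$ be generated by the link distributions of these models. Suppose $(U,M)$ absorbs $W$ for some $U,W,M\in\Omega$. Integrating over $u$ shows that $u\otimes w\otimes m$ is independent of $w$. Write $w$ as a product of independent generator marks. The composite depends on the first of these factors only through $w$, so it is independent of that factor as well. It therefore suffices to show that a generator mark is never independent of a product of independent generator marks, in a fixed order, that contains it.

For top links and receiver links this follows from the integer coordinate: a fair bit is not independent of its sum with an independent bounded variable.

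For the other two generators, note that each side of a relation begins with an $\mathtt e$ or $\mathtt e'$ letter, ends with $\mathtt a$, $\mathtt b$ or $\mathtt c$, and contains no other such letter. Two occurrences of these patterns in a word thus never overlap. No right side is a left side. Hence replacing every left side by its right side gives a normal form that is constant on equivalence classes.

The subscript of each $\mathtt g$ or $\mathtt g'$ letter survives in this normal form. Its position depends only on the sequence of letter types, which is fixed. That subscript is therefore a function of the product, and so is not independent of it. ∎

## 6 Conclusions

For independent marks in a standard Borel monoid, drawn from a convolution-closed family of commuting distributions, absorption is the only obstacle to identifying all multicast topologies. If the family is non-absorbing, PT recovers every tree from pairwise measurements. If it is absorbing, every classifier already fails on some tree with three receivers. This replaces the estimable increasing characteristic of [8] by an exact and strictly weaker condition.

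Two questions remain open. The bounds of Theorem 3 differ in the power of $\kappa$ and by a constant factor in the depth, so the optimal number of probes for general marks is not determined. Proposition 6 shows that noncommuting distributions call for a different criterion, which we have not found.
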